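# ON THE LIMIT FLOW AND LOCAL ORDERING OF LARGE SELF-ORGANIZING MAPS WITH INNER PRODUCT LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ordering phase of the self-organizing map with inner product learning in $\mathbb R^n$, $n\ge3$, for bounded rotation invariant inputs, independent uniform initial values and neighborhoods of bounded size. The learning rate $\alpha$ tends to zero, and the number $N$ of nodes grows so that $\alpha^{n-1}N\to\infty$. We prove that during the first $O(N/\alpha)$ updates the node values follow, in mean square over the nodes, the gradient flow of the sum of the inner products of neighboring values. We deduce an ordering theorem for cubic arrays of any dimension. A wide neighborhood of radius independent of $N$, followed by the nearest neighbors, makes all but an arbitrarily small fraction of the nodes locally ordered with high probability. In particular, these nodes satisfy Hoshino's obtuse angle condition. For a string trained with nearest neighbors alone we obtain a weaker, weighted straightening result.

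2020 *Mathematics Subject Classification.* 68T05, 60K35.

*Key words and phrases.* Self-organizing maps, inner product learning, ordering phase, relative entropy, gradient flow.

## 1. A mathematical model of large self-organizing maps

Kohonen's self-organizing map [13] is meant to turn disordered node values into an ordered map. For scalar inputs on a string this is a theorem: the monotone states are absorbing and are reached almost surely [1, 2]. For vector inputs, natural classes of ordered states fail to be absorbing [8, 12]. The classical positive results show that an ordered state can be reached with positive probability [7], or describe fluctuations around a state that is already ordered [15]; see the survey [3]. One obstacle is that the usual algorithm has no energy function for continuously distributed inputs [5].

For inner product learning on a string, Hoshino [11] considered the condition
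$$\langle m(i-1)-m(i),\,m(i+1)-m(i)\rangle<0. \tag{1.1}$$
Under some sign assumptions, he proved that an update preserves (1.1) except at the nodes at distance two from the winner. He proposed (1.1) as a test of whether learning has gone on long enough. This leaves open whether learning produces such states from a random start, and how many updates it needs. We approach these questions by determining the motion of the whole map when the number of nodes is large.

The model consists of the following four objects.

(i) *Nodes.* The node set $I$ has $N$ elements. A *neighborhood system* consists of sets $\mathcal N(i)\ni i$ with $2\le|\mathcal N(i)|\le q$, such that $j\in\mathcal N(i)$ if and only if $i\in\mathcal N(j)$. The main example is $I=\{1,\dots,L\}^D$ with
$$\mathcal N_k(i)=\{j\in I:|j-i|_\infty\le k\}.$$

(ii) *Values.* Let $n=d+1\ge3$. Let $S$ be the unit sphere of $\mathbb R^n$, with geodesic distance and uniform probability measure $\lambda$. A *model function* is a mapping $m:I\to S$, and we also write $m_i$ for $m(i)$. The initial model function $m_0$ has law $\lambda^I$.

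(iii) *Inputs.* The inputs $x_t=r_tu_t$ are independent copies of $x=ru$ and are independent of $m_0$. Here $u$ has law $\lambda$, and $r$ is positive, bounded and independent of $u$. We normalize $\mathbb Er=1$.

(iv) *Learning process.* The *winner* $w_t$ is the almost surely unique node $j$ maximizing $\langle m_t(j),x_t\rangle$. With $T_xy=(y+\alpha x)/|y+\alpha x|$,
$$m_{t+1}(i)=\begin{cases}T_{x_t}m_t(i),& i\in\mathcal N(w_t),\\ m_t(i),&\text{otherwise.}\end{cases} \tag{1.2}$$

For $D=1$ and $\mathcal N_1$ this is the process of [11]. We call $\sigma_t=\alpha t/N$ the *learning time*. The neighborhood system may be switched at finitely many fixed learning times.

Fix $n$, $q$, the law of $r$ and $\sigma_*>0$, and put $t_*=\lfloor\sigma_*N/\alpha\rfloor$. Unless stated otherwise, constants $C$ depend only on the fixed data, and limits refer to an arbitrary sequence of models with
$$\alpha\to0,\qquad \alpha^dN\to\infty. \tag{1.3}$$

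Let $P_y$ be the orthogonal projection onto $y^\perp$. Theorem 3.1 states that under (1.3) the learning process follows the solution of
$$\frac{dy_i}{d\sigma}=\sum_{j\in\mathcal N(i)}P_{y_i}y_j,\qquad y_i(0)=m_0(i). \tag{1.4}$$
This is the gradient flow which increases $\frac12\sum_i\sum_{j\in\mathcal N(i)}\langle y_i,y_j\rangle$, familiar as the Kuramoto model on a sphere [14]. Thus the ordering phase has an energy function in the limit. Theorem 4.1 deduces local ordering when a wide neighborhood is followed by $\mathcal N_1$. Theorem 5.1 gives a weaker conclusion for a string with $\mathcal N_1$ alone. We do not treat $n=2$, large learning rates or inputs that are not rotation invariant, and we make no claim of global ordering.

The difficulty is that a node wins with probability equal to the measure of its Voronoi cell. This measure depends on the configuration at the scale $N^{-1/d}$, so the usual mean field arguments do not show that the nodes win equally often. We use the relative entropy method of Yau [16], together with the idea of Guo, Papanicolaou and Varadhan [9] that small entropy production forces local equilibrium. These methods become available because an update never changes its own winner, which makes it injective.

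## 2. Local behavior of node values under repeated updates

In this section the neighborhood system is not switched, and $m_0$ may have any law whose density with respect to $\lambda^I$ is at most $e^{CN}$. The symbol $x=ru$ denotes an input independent of the current state.

Let $\Theta_xm$ be the update of $m$ by $x$, and $J_x(m)$ its Jacobian. Let $f_t$ be the density of $m_t$, and let $\mathcal I_t$ be the mutual information of $m_{t+1}$ and $x_t$.

**Lemma 2.1.** *For small $\alpha$, the mapping $\Theta_x$ preserves the winner for $x$ and is injective on the model functions with a unique winner. Moreover $f_t\le e^{CN}$ for $t\le t_*$, and*
$$\mathbb E\log f_{t+1}(m_{t+1})-\mathbb E\log f_t(m_t)=-\mathbb E\log J_{x_t}(m_t)-\mathcal I_t,\qquad \frac1{t_*}\sum_{t<t_*}\mathcal I_t\le C\alpha. \tag{2.1}$$

*Proof.* The mapping $T_x$ is a diffeomorphism which moves points along meridians toward $u$. It replaces the distance $\theta$ from $u$ by an increasing function of $\theta$ lying in $[(1-C\alpha)\theta,\theta]$. Its Jacobian is
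$$\frac{1+\alpha r\langle y,u\rangle}{|y+\alpha x|^n}=1-\alpha rd\langle y,u\rangle+O(\alpha^2). \tag{2.2}$$
The winner therefore stays closest to $u$. Hence $\Theta_xm$ and $x$ determine which nodes were moved, and so they determine $m$.

Consequently $(m_{t+1},x_t)$ has density $f_t(m)/J_x(m)$ at $(\Theta_xm,x)$, relative to the product of $\lambda^I$ and the input law. This gives the identity in (2.1) and $\sup f_{t+1}\le e^{C\alpha}\sup f_t$. Summing the identity and using $\mathbb E\log f_t(m_t)\ge0$, we obtain $\sum_{t<t_*}\mathcal I_t\le CN$. □

**Lemma 2.2.** *Let $m$ have density at most $e^{CN}$, and let $0<\varepsilon<1/2$.*

(a) *Consider at most $e^N$ random variables $Y$, each a sum of at most $N$ functions of $m$ with values in $[0,1]$. Suppose that under $\lambda^I$ each term has conditional mean at most $\varepsilon$ given the preceding terms. Then $\mathbb E\max Y\le CN/\log(1/\varepsilon)$.*

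(b) *Suppose that a symmetric relation connects each node with at most $p$ other nodes, and that a cap of radius $\delta$ has measure at most $\varepsilon/p$. Then the expected number of nodes whose value lies within $\delta$ of the value of a related node is at most $CN/\log(1/\varepsilon)$.*

*Proof.* For $\theta=\log(1/\varepsilon)$ we have $\int e^{\theta Y}d\lambda^I\le(1+\varepsilon e^\theta)^N=2^N$. Thus $\mathbb Ee^{\theta\max Y}\le e^{CN}$, and Jensen's inequality gives (a). For (b), order $I$ and apply (a) to the number of nodes close to an earlier related node. Then repeat with the reverse order. □

Choose $\omega$ with $N^{-1/d}\ll\omega\ll\alpha$. Partition $S$ by radially projecting a regular grid of mesh $\asymp\omega$ on the faces of a cube. There are $o(N)$ cells $Q$, each of diameter $O(\omega)$, and $N\lambda(Q)\to\infty$ uniformly. The points within $O(N^{-1/d})$ of $\partial Q$ have measure $o(\lambda(Q))$. Let $\Pi$ replace a function by its average on each cell.

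We use two terms. A family $(c_i)_{i\in I}$ of functions of $(\sigma,m)$ is *tame* if
$$|c_i|\le C,\qquad|\partial_\sigma c_i|\le C,\qquad|\nabla_lc_i|\le\Gamma_{il},$$
where $\nabla_l$ is the derivative in $m_l$ and $\Gamma$ is a constant matrix with row and column sums at most $C$. A quantity $e_t$ is *negligible* if $t_*^{-1}\sum_{t<t_*}\mathbb E|e_t|\to0$.

Put $Z=\{m_l:l\in I\}$ and $Z_i=Z\setminus\{m_i\}$. The next result says that, on average, a node sees the same surroundings as a point placed at random in its cell $Q$.

**Lemma 2.3.** *Fix $L_0$. Let $\psi(y;Z')\in[0,L_0]$ be a measurable function of $y\in S$ and a finite set $Z'\subset S$, depending on $Z'$ only through its points within $L_0N^{-1/d}$ of $y$. Put $\bar\psi=\Pi\psi(\cdot\,;Z)$. For every tame family $(c_i)$, the quantity*
$$\sum_Q\Big|\frac1N\sum_{i:\,m_i\in Q}c_i\big(\psi(m_i;Z_i)-\bar\psi(m_i)\big)\Big|,$$
*evaluated at $(\sigma_t,m_t)$, is negligible.*

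Note that $\psi$, the family and the initial law may all vary along the sequence of models. The convergence is therefore uniform in them, for given constants.

*Proof.* Constants may depend on $L_0$. For each $i$ choose $j(i)\in\mathcal N(i)\setminus\{i\}$ and put $D_i=\mathcal N(j(i))$, so that $i\in D_i$. Color the nodes with $q^3$ colors so that the sets $D_i$ of one color are disjoint. Fix a large $M$, and split each color into $M$ groups of at most $2N/M$ nodes.

For a group $A$ put $D_A=\bigcup_{i\in A}D_i$, and define
$$\psi_A=\psi(\cdot\,;\{m_l:l\notin D_A\}),\qquad\chi_A=\psi_A-\Pi\psi_A,\qquad W_Q=\frac1{N\lambda(Q)}\sum_{i\in A,\ m_i\in Q}c_i\chi_A(m_i).$$
Steps 1 and 2 show that $\sum_Q\lambda(Q)|W_Q|$ is negligible.

*Step 1: repeating one input.* Fix small $\varepsilon,\eta>0$ and a large integer $p$. Let $s$ be the function equal on $Q$ to $W_Q/\varepsilon$ truncated to $[-1,1]$, and put $a_i=c_i\,(s\chi_A)(m_i)$. Then
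$$\sum_Q\lambda(Q)|W_Q|\le\varepsilon+\frac1N\sum_{i\in A}a_i.$$

Let $B_i$ be the cap of measure $\eta/N$ centered at $m_{j(i)}$. Let $E_i$ be the event that $u\in B_i$ and $j(i)$ wins. These events are disjoint for $i\in A$, so
$$F_t(m,x)=\eta^{-1}\sum_{i\in A}1_{E_i}\,a_i(\sigma_t,m)$$
is bounded by $C/\eta$. We have $\mathbb P(E_i\mid m)\le\eta/N$, with equality unless another value lies within twice the radius of $B_i$ of $m_{j(i)}$. By Lemma 2.2(b), $\mathbb EF_t(m_t,x)$ differs from $\mathbb EN^{-1}\sum_{i\in A}a_i$ by at most $C/\log(1/\eta)$.

By Pinsker's inequality, the laws of $(\Theta_xm_t,x)$ and $(m_{t+1},x)$ are within $\sqrt{\mathcal I_t}$ in total variation. Applying the mapping $(m,x)\mapsto(\Theta_xm,x)$ repeatedly, we see that the laws of $(\Theta_x^lm_t,x)$ and $(m_{t+l},x)$ are within $\sum_{l'<l}\sqrt{\mathcal I_{t+l'}}$. Also $F_{t+l}-F_t=o(1)$ uniformly for $l\le p$. By (2.1), the time average of $\mathbb EF_t(m_t,x)$ therefore changes by $o(1)$ if we replace it by that of
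$$\frac1p\sum_{l=1}^p\mathbb EF_t(\Theta_x^lm_t,x). \tag{2.3}$$

If $j(i)$ wins, then $\Theta_x^l$ moves only the nodes of $D_i$. It leaves $\chi_A$ unchanged, changes $c_i$ by $o(1)$, and changes each $W_Q$ by $O(1/(N\lambda(Q)))=o(1)$. Hence
$$a_i(\Theta_x^lm)=c_i(m)\,(s\chi_A)(T_x^lm_i)+o(1),$$
where $s$ is computed from $m$. The indicators $1_{E_i}$ change only if $\operatorname{dist}(u,Z)$ lies between the radius of $B_i$ and $1+Cp\alpha$ times that radius. This has probability $O(p\alpha)$. Thus (2.3) is at most $C\,\mathbb EN^{-1}\sum_{i\in A}Y_i^s+o(1)$, where
$$Y_i^s=\mathbb E_x\Big[\,\Big|\frac1{pL_0}\sum_{l=1}^p(s\chi_A)(T_x^lm_i)\Big|\ \Big|\ u\in B_i\Big]\in[0,1]$$
and $\mathbb E_x$ averages over the input only.

*Step 2: averaging along the orbit.* Regard $s$ as a fixed function, constant on cells and bounded by $1$. Under $\lambda^I$, condition on the values outside $D_A$. The $Y_i^s$ are then independent, with mean
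$$\mathbb E\Big|\frac1p\sum_{l=1}^p\chi(T_x^ly)\Big|,\qquad\chi=s\chi_A/L_0,$$
where $y$ is uniform and independent of $x$. Here $|\chi|\le1$ and $\Pi\chi=0$.

Fix $l\ge1$, $r$ and $y$. Project a neighborhood of $y$ onto $y^\perp$ and dilate by $1/\alpha$. In these coordinates $u\mapsto T_{ru}^ly$ converges in $C^1$ to $u\mapsto lrP_yu$, which is a local diffeomorphism outside a null set. The law of the rescaled point therefore converges in total variation to a law with a density. Approximate this density in $L^1$ by a continuous compactly supported function. Since the rescaled cells have diameter $O(\omega/\alpha)\to0$ and $\Pi\chi=0$, we get $\int\chi(T_{ru}^ly)\lambda(du)\to0$, uniformly in $y$ and $\chi$.

By (2.2) and dominated convergence in $r$, it follows for $l<l'$ that
$$\mathbb E\,\chi(T_x^ly)\chi(T_x^{l'}y)=\mathbb E\,\chi(y)\chi(T_x^{l'-l}y)+o(1)=o(1).$$
By the Cauchy–Schwarz inequality, the mean of $Y_i^s$ is eventually at most $2p^{-1/2}$.

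Now round the actual $s$ to multiples of $1/p$. This leaves $e^{o(N)}$ possibilities, so Lemma 2.2(a) applies. The upper limit of the time average of $\mathbb E\sum_Q\lambda(Q)|W_Q|$ is thus at most
$$\varepsilon+C/\log(1/\eta)+C/p+C/\log p,$$
which is arbitrarily small.

*Step 3: restoring the deleted values.* For $i\in A$ we have $\psi_A(m_i)=\psi(m_i;Z_i)$, unless another node of $D_A$ has its value within $L_0N^{-1/d}$ of $m_i$. Apply Lemma 2.2(b), for each color, to the relation of belonging to the same $D_A$. The expected fraction of exceptional nodes is at most $C/\log M$.

The functions $\psi_A$ and $\psi(\cdot\,;Z)$ differ on a set of measure at most $C/M$. Hence $|\Pi\psi_A-\bar\psi|\le M^{-1/2}$ outside a union $O_A$ of cells with $\lambda(O_A)\le CM^{-1/2}$. There are $e^{o(N)}$ possible families $(O_A)$. Lemma 2.2(a) gives
$$\mathbb E\,\frac1N\sum_A\sum_{i\in A}1_{O_A}(m_i)\le C/\log M.$$
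Sum the result of Steps 1 and 2 over the groups, and then let $M\to\infty$. □

## 3. A gradient flow as the limit of inner product learning

We return to the initial law $\lambda^I$. Let $\Phi_\sigma:S^I\to S^I$ be the flow of (1.4), and let $\mu_\sigma=e^{U_\sigma}\lambda^I$ be the image of $\lambda^I$ under it. Let $Nh_t$ be the relative entropy of the law of $m_t$ with respect to $\mu_{\sigma_t}$.

**Theorem 3.1.** *Consider models defined by (i)–(iv) in Section 1 and satisfying (1.3). For every $\sigma_*>0$ we have $\max_{t\le t_*}h_t\to0$ and*
$$\max_{t\le t_*}\ \mathbb E\,\frac1N\sum_{i\in I}|m_t(i)-y_i(\sigma_t)|^2\to0, \tag{3.1}$$
*where $y$ solves (1.4). Furthermore, for each $R\ge2$,*
$$\limsup\ \max_{t\le t_*}\ \mathbb P\big(\operatorname{dist}(u_t,m_t(w_t))>RN^{-1/d}\big)\le CR^{-d}. \tag{3.2}$$

Note that the neighborhood systems need no lattice structure. By (3.2), the values keep covering the sphere, in probability, at the optimal scale $N^{-1/d}$.

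We first prepare estimates for the flow. Let $X_j$ be the vector field whose $i$-th component is $P_{m_i}m_j$ for $i\in\mathcal N(j)$, and zero otherwise. Its $j$-th component vanishes, and $\sum_jX_j$ generates $\Phi_\sigma$. Put
$$G_j=X_jU_\sigma+\operatorname{div}X_j=X_jU_\sigma-d\sum_{i\in\mathcal N(j)\setminus\{j\}}\langle m_i,m_j\rangle.$$
For $z\in S^I$ put $V_\sigma(m)=\sum_i|\Phi_\sigma^{-1}(m)_i-z_i|^2$. The continuity and transport equations read
$$\partial_\sigma U_\sigma=-\sum_jG_j,\qquad\partial_\sigma V_\sigma=-\sum_jX_jV_\sigma. \tag{3.3}$$

**Lemma 3.2.** *For $\sigma\le\sigma_*$, between switching times, the families $(\Phi_\sigma)_i$, $\nabla_iU_\sigma$, $G_i$, $\nabla_iV_\sigma$ and $X_iV_\sigma$ are tame, uniformly in $z$.*

*Proof.* Let $|i,l|$ be the distance in the union of the neighborhood graphs, which has bounded degree. For any fixed $\theta$, apply Gronwall's inequality to the first two variational equations of (1.4) in weighted maximum norms. For the solution mapping between any two times in $[0,\sigma_*]$, in either direction, it gives
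$$|\nabla_ly_i|\le Ce^{-\theta|i,l|},\qquad|\nabla_l\nabla_{l'}y_i|\le Ce^{-\theta|i,l|-\theta|i,l'|}.$$
For large $\theta$ the sums $\sum_le^{-\theta|i,l|}$ are bounded. Liouville's formula gives
$$U_\sigma(m)=d\int_0^\sigma\sum_j\sum_{i\in\mathcal N(j)\setminus\{j\}}\langle y_i(s),y_j(s)\rangle\,ds,\qquad y(\sigma)=m.$$
Differentiating this formula and the definition of $V_\sigma$ gives the bounds in $m$. The bounds in $\sigma$ then follow from (1.4) and (3.3). □

Let $\rho$ be the function equal to $\#\{i:m_i\in Q\}/(N\lambda(Q))$ on each cell $Q$, and put
$$\mathcal D=\int\frac{(\rho-1)^2}{\rho+1}\,d\lambda,\qquad\varphi=\Big(\frac1\rho-1\Big)1_{\{\rho\ge1/2\}}.$$
Then $|\varphi|\le1$, $\int\rho\varphi^2d\lambda\le3\mathcal D$ and $\lambda(\rho<1/2)\le6\mathcal D$.

**Lemma 3.3.** *Fix $R\ge2$. At $(\sigma_t,m_t)$, uniformly in $t\le t_*$ and for large $N$,*
$$\mathbb E\mathcal D\le Ch_t+o(1),\qquad-\mathbb E\,\frac1N\sum_j\varphi(m_j)G_j\le Ch_t+o(1), \tag{3.4}$$
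$$\mathbb E\,\lambda\{u:\text{fewer than two values lie within }RN^{-1/d}\text{ of }u\}\le Ch_t+CR^{-d}. \tag{3.5}$$

*Proof.* Write $\mu=\mu_{\sigma_t}$ and $U=U_{\sigma_t}$. We claim that every fixed measurable $\xi:S\to[-1,1]$ satisfies
$$\mathbb E_\mu\exp\Big(\sum_i\xi(m_i)-N\!\int\!\xi\,d\lambda-CN\!\int\!\xi^2d\lambda\Big)\le1, \tag{3.6}$$
$$\mathbb E_\mu\exp\Big(-\sum_j\xi(m_j)G_j-C\sum_j\xi(m_j)^2\Big)\le1. \tag{3.7}$$

For (3.6) we may assume $\int\xi\,d\lambda=0$ and $|\xi|\le2$. Let $\gamma_i(y;m)$ be the conditional density of $m_i$ under $\mu$, given the other values. Since $(\nabla_iU)$ is tame, $\gamma_i\le C$ and $|\nabla_l\gamma_i|\le C\Gamma_{il}$. By rotation invariance, $\mathbb E_\mu\gamma_i(y;m)=1$. Therefore
$$\Psi(m)=\sum_i\int\xi(y)\gamma_i(y;m)\lambda(dy)$$
has $\mu$-mean zero. Moreover $\Psi\circ\Phi_{\sigma_t}$ changes by at most $C\|\xi\|_2$ when one coordinate is changed. The bounded differences inequality under $\lambda^I$ gives $\log\mathbb E_\mu e^{2\Psi}\le CN\|\xi\|_2^2$.

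Put $\Sigma=\sum_i\xi(m_i)$ and $a=\log\mathbb E_\mu e^\Sigma$, and let $\mu'=e^{\Sigma-a}\mu$. Under $\mu'$ the conditional mean of $\xi(m_i)$, given the other values, is
$$\frac{\int\xi e^\xi\gamma_i\,d\lambda}{\int e^\xi\gamma_i\,d\lambda}=\int\xi\gamma_i\,d\lambda+O(\|\xi\|_2^2).$$
The relative entropy of $\mu'$ with respect to $\mu$ is $\mathbb E_{\mu'}\Sigma-a\ge0$. The entropy inequality now yields
$$2\mathbb E_{\mu'}\Sigma\le2\mathbb E_{\mu'}\Psi+CN\|\xi\|_2^2\le\mathbb E_{\mu'}\Sigma-a+CN\|\xi\|_2^2.$$
Hence $2a\le CN\|\xi\|_2^2$, which is (3.6).

For (3.7), color the nodes with $q^2$ colors so that neighborhoods of one color are disjoint. For $j$ of a given color put $b_j=-q^2\xi(m_j)$. The flow $m(s)$ of $\sum_jb_jX_j$ fixes these $m_j$, so they may be treated as parameters. A change of the remaining variables gives
$$\mathbb E_\mu\exp\int_0^1\sum_jb_jG_j(m(s))\,ds=1.$$
The $\ell^2$ displacement of $m(s)$ is at most $C(\sum b_j^2)^{1/2}$, and a tame family is Lipschitz in $\ell^2$ by Schur's test. So the exponent differs from $\sum b_jG_j(m)$ by at most $C\sum b_j^2$. Hölder's inequality over the colors proves (3.7).

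Finally, if $M$ functions $F$ satisfy $\mathbb E_\mu e^F\le1$, the entropy inequality gives
$$\mathbb E\max_F F(m_t)\le Nh_t+\log M.$$
Functions that are constant on cells and bounded by $1$ have a uniform $o(1)$-net with $\log M=o(N)$. We may therefore take $\xi=\theta(\rho-1)/(\rho+1)$ in (3.6), with a small constant $\theta>0$. This gives $(\theta-C\theta^2)\mathbb E\mathcal D\le h_t+o(1)$. Taking $\xi=\varphi$ in (3.7) completes (3.4).

For (3.5), partition $S$ into at most $CNR^{-d}$ sets of diameter at most $RN^{-1/d}$. Let $O$ be the union of those containing at most one value. It contains the set in (3.5) and holds at most $CNR^{-d}$ values. The number $M$ of possible unions satisfies $\log M\le CNR^{-d}$. Taking $\xi=-\theta1_O$ in (3.6) gives $(\theta-C\theta^2)\mathbb E\lambda(O)\le h_t+CR^{-d}$. □

*Proof of Theorem 3.1.* We apply Section 2 separately between consecutive switches. The finitely many updates at a switch do not affect the estimates. Fix $R\ge2$ and put $\delta=RN^{-1/d}$. Constants $C$ do not depend on $R$, while $o(1)$ terms and negligible terms $e_t$ may.

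*Step 1: the entropy balance.* Use (2.1), (2.2), (3.3) and Taylor's formula, whose remainders are controlled by Lemma 3.2. Writing $w=w_t$, we obtain
$$\frac N\alpha(h_{t+1}-h_t)=d-\frac{\mathcal I_t}\alpha-\mathbb E\Big[G_w-\frac1N\sum_jG_j\Big]+O\big(\alpha+\mathbb E|u_t-m_t(w)|\big). \tag{3.8}$$
The term $d$ comes from the Jacobian of the winner's own move. Step 2 estimates the bracket, and Step 3 shows that $\mathcal I_t/\alpha$ compensates for $d$.

*Step 2: the winning probabilities.* For a finite set $Z'$, let $B_{Z'}(u)$ be the largest open cap centered at $u$ that misses $Z'$. Call $u$ *regular for* $Z'$ if this cap has radius at most $\delta$ and at most $R^{2d}$ points of $Z'$ lie within $3\delta$ of $u$. Put
$$v(y;Z')=N\lambda\{u:u\text{ is regular for }Z',\ y\in B_{Z'}(u)\}.$$
This function satisfies the assumptions of Lemma 2.3.

The number $v(m_j;Z_j)/N$ is the probability that $j$ wins and $u$ is regular for $Z_j$. Put $b=1-N^{-1}\sum_jv(m_j;Z_j)\ge0$. The mean number of values within $3\delta$ of $u$ is $O(R^d)$. So (3.5) and Markov's inequality give
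$$\mathbb Eb\le Ch_t+CR^{-d},\qquad\mathbb E|u_t-m_t(w)|\le\delta+2\mathbb Eb. \tag{3.9}$$

The numbers $N^{-1}\sum_{m_j\in Q}v(m_j;Z_j)$ have sum $1-b$. Each is at most the measure of the $\delta$-neighborhood of $Q$, which is $(1+o(1))\lambda(Q)$. Their total deviation from the numbers $\lambda(Q)$ is thus at most $b+o(1)$. Lemma 2.3 with $c_j=1$ gives
$$\int|\rho\bar v-1|\,d\lambda\le b+e_t. \tag{3.10}$$

For a tame family $(c_j)$, Lemma 2.3 also gives $\mathbb E_xc_w=N^{-1}\sum_jc_j\bar v(m_j)+O(b)+e_t$. Since
$$\rho\,|\bar v-1-\varphi|\le|\rho\bar v-1|+1_{\{\rho<1/2\}},$$
we conclude that
$$\mathbb E_xc_w-\frac1N\sum_jc_j=\frac1N\sum_j\varphi(m_j)c_j+O(b+\mathcal D)+e_t. \tag{3.11}$$

*Step 3: the information about the last input.* Put
$$g(y;Z')=\frac N\alpha\,\mathbb P\big(u\text{ is regular for }Z',\ y\in B_{Z'}(u)\setminus T_xB_{Z'}(u)\big)$$
if $\operatorname{dist}(y,Z')\ge R^{-4d}\delta$, and $g(y;Z')=0$ otherwise. Only the points of $Z'$ within $4\delta$ of $y$ matter.

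We check that $g$ is bounded by a constant depending on $R$. If $g(y;Z')>0$, at most $R^{2d}$ points of $Z'$ lie within $2\delta$ of $y$. On the event above, the point $z'\in Z'$ nearest to $u$ is one of them, and $0<\langle u,y-z'\rangle\le C\alpha\delta^2$. For each $z'$ this confines $u$ to a slab of width $C\alpha R^{4d}\delta$ inside a cap of radius $\delta$. Such a set has measure at most $C\alpha R^{5d}/N$. Thus Lemma 2.3 applies to $g$.

By (2.2), for regular $u$ the shell $B_{Z'}(u)\setminus T_xB_{Z'}(u)$ has measure $(d+o(1))\alpha\lambda(B_{Z'}(u))$ on average over $r$. Its thickness is $O(\alpha\delta)$. Its part within $R^{-4d}\delta$ of $Z'$ therefore has measure at most
$$CR^{2d}\alpha\delta\,(R^{-4d}\delta)^{d-1}\le C\alpha R^{-d}/N.$$
Here we used $d\ge2$. Integrate $g$ and $v$ over a cell, and neglect the inputs within $\delta$ of its boundary. We obtain
$$\bar g\ge d\,\bar v-CR^{-d}-o(1). \tag{3.12}$$

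Suppose now that $u$ is regular for $Z_j$, that $m_j\in B_{Z_j}(u)\setminus T_xB_{Z_j}(u)$, and that no other node of $\mathcal N(j)$ has its value within $2\delta$ of $m_j$. Then $m$ is not the update by $x$ of any model function with a unique winner. Indeed, that winner would be $j$ by Lemma 2.1. But its previous value $T_x^{-1}m_j$ lies outside $B_{Z_j}(u)$, while a node outside $\mathcal N(j)$, which has not moved, has its value on the boundary of this cap.

The pairs $(m,x)$ just described thus form a null set for the joint law of $(m_t,x_{t-1})$. If they have measure $p$ for the product of the marginal laws, then $\mathcal I_{t-1}\ge-\log(1-p)\ge p$. The events for different $j$ are disjoint. By Lemma 2.2(b), the condition on $\mathcal N(j)$ fails for an expected fraction $o(1)$ of the nodes. Lemma 2.3, (3.12) and (3.10) now give, for $t\ge1$,
$$\frac{\mathcal I_{t-1}}\alpha\ge\mathbb E\int\rho\bar g\,d\lambda-e_t\ge d-d\,\mathbb Eb-CR^{-d}-e_t. \tag{3.13}$$

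*Step 4: Gronwall's inequality.* Sum (3.8) over time. Insert (3.13) and (3.11) with $c_j=G_j$, and use (3.4) and (3.9). The shift of index in (3.13) costs at most $\alpha d/N$. Since $h_0=0$,
$$h_t\le C\,\frac\alpha N\sum_{t'<t}h_{t'}+CR^{-d}+o(1)\qquad(t\le t_*).$$
Hence $\limsup\max_th_t\le CR^{-d}$. As $R$ is arbitrary, $\max_th_t\to0$. Then (3.2) follows from (3.5).

*Step 5: individual trajectories.* Fix a finite partition of $S$ into sets of positive measure and diameter at most $\varepsilon$, and choose a point in each. Let $z_i$ be the point chosen in the set containing $m_0(i)$. Conditionally on $z$, the initial density is at most $e^{C(\varepsilon)N}$. So (3.11) holds conditionally on $z$ for $c_j=X_jV_\sigma$, with errors that are negligible uniformly in $z$.

By (3.3) and Taylor's formula,
$$\mathbb EV_{\sigma_{t+1}}(m_{t+1})-\mathbb EV_{\sigma_t}(m_t)=\alpha\,\mathbb E\Big[c_w-\frac1N\sum_jc_j\Big]+O\big(\alpha^2+\alpha\mathbb E|u_t-m_t(w)|\big).$$
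Moreover $|N^{-1}\sum_j\varphi(m_j)c_j|\le C\sqrt{\mathcal D}$. Sum over time, use (3.4), (3.9), (3.11) and Step 4, and let $R\to\infty$. This gives
$$\limsup\max_{t\le t_*}N^{-1}\mathbb EV_{\sigma_t}(m_t)\le\varepsilon^2.$$
Since $\Phi_\sigma$ is Lipschitz in $\ell^2$ and $\varepsilon$ is arbitrary, (3.1) follows. □

## 4. Locally ordered states under a shrinking neighborhood

In practice learning starts with a wide neighborhood, which is later narrowed [13]. We show that two such stages produce local order.

Let $I=\{1,\dots,L\}^D$. For a node $i$ off the boundary, put $\delta_v=m(i+v)-m(i)$. Let $B$ be the matrix whose columns are the $\delta_v$ for the $D$ coordinate unit vectors $v$. We call $i$ *$\varepsilon$-ordered* if, for all nonzero $v\in\{-1,0,1\}^D$,
$$|\delta_v|<\varepsilon,\qquad\langle\delta_{-v},\delta_v\rangle<-(1-\varepsilon)|\delta_{-v}||\delta_v|, \tag{4.1}$$
and, in the case $D\le d$, also
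$$|\delta_v-Bv|<\varepsilon\min_{|\xi|=1}|B\xi|. \tag{4.2}$$
Condition (4.1) strengthens (1.1) along rows, columns and diagonals. Condition (4.2) says that $m$ is close on $\mathcal N_1(i)$ to an injective affine mapping.

**Theorem 4.1.** *Let $n\ge3$, $D\ge1$ and $0<\varepsilon<1$. There are $k$ and $0<\sigma'<\sigma''$, depending only on $n,D,\varepsilon$, and $\alpha_0>0$, depending also on the law of $r$, with the following property. In the model (i)–(iv) on $\{1,\dots,L\}^D$, use $\mathcal N_k$ before learning time $\sigma'$ and $\mathcal N_1$ afterwards. Suppose that $\alpha\le\alpha_0$ and $\alpha^dN\ge1/\alpha_0$. Then, after $\lfloor\sigma''N/\alpha\rfloor$ updates, all but $\varepsilon N$ nodes are $\varepsilon$-ordered with probability at least $1-\varepsilon$.*

Note that for a fixed $\alpha\le\alpha_0$ the number of updates is linear in $N$.

We shall use a simple consequence of iterating the integral form of (1.4). Suppose two systems have the same neighborhoods and initial values within graph distance $p$ of a node. Then their values at that node differ at time $\sigma$ by at most
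$$2(Cq\sigma)^p/p!, \tag{4.3}$$
with an absolute constant $C$. This allows us to pass between large cubes, large discrete tori and $\mathbb Z^D$.

Put $c=d/n$. For $e\in S$, let $M_{e,\kappa}$ be the time $\kappa$ mapping of $\dot y=P_ye$. By symmetry, $\int M_{e,\kappa}z\,\lambda(dz)=F(\kappa)e$, where $F$ is smooth and increasing, $F(0)=0$ and $F'(0)=c$. Let $\kappa(s)$ be the solution of $\dot\kappa=F(\kappa)$ with
$$\kappa(s)=c^{-1}e^{cs}+O(e^{2cs})\qquad(s\to-\infty).$$
Then $\kappa(s)\to\infty$ as $s\to\infty$.

The proof of the next lemma has a long linear period followed by a local nonlinear one. This scheme is known from the study of phase separation [4, 10].

**Lemma 4.2.** *Let $y$ solve (1.4) on $\mathbb Z^D$ with $\mathcal N_k$ and independent uniform initial values $z_i$. Put $q=(2k+1)^D$ and use the time $s=q\sigma$. There are times $s_k$ such that, for each fixed $b\ge0$, the finite dimensional distributions of $y(s_k+b)$ converge as $k\to\infty$ to those of*
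$$\big(M_{A/|A|,\ \kappa(b+c^{-1}\log|A|)}\,z_i\big)_{i\in\mathbb Z^D}.$$
*Here $A$ is a centered Gaussian vector with covariance $n^{-1}\mathrm{Id}$, independent of $z$.*

*Proof.* In this proof constants do not depend on $k$. Put $\Lambda=\log q$. Only times $s=O(\Lambda)$ occur, so by (4.3) we may work on a torus of side $2k\lceil\Lambda^2\rceil$. With $K$ the averaging operator over $\mathcal N_k$, the equation is $\dot y_i=P_{y_i}(Ky)_i$.

The Fourier multiplier $\hat K(\theta)$ is real, has mean square $1/q$, and satisfies $1-\hat K(\theta)\asymp\min(1,k^2|\theta|^2)$. Put $g(s)=e^{csK}Kz$. By Plancherel's theorem,
$$\mathbb E|g_0(s)|^2\asymp q^{-1}s^{-D/2}e^{2cs}\qquad(1\le s\le C\Lambda).$$
Choose $s_k$ so that $A_k=g_0(s_k)$ has $\mathbb E|A_k|^2=1$. Then $s_k\asymp\Lambda$ and $e^{cs_k}\asymp q^{1/2}\Lambda^{D/4}$. The coefficients of the $z_i$ in $A_k$ are at most $e^{cs_k}/q\to0$. By the central limit theorem, $A_k$ converges in law to $A$ and is asymptotically independent of any finitely many $z_i$.

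*Step 1: stability.* Let $\Xi$ be multiplication by the independent centered matrices $P_{z_i}-c\,\mathrm{Id}$. For any fixed $\kappa_0$, with probability tending to one, the entries of $K\Xi K$ have norm at most $q^{-5/4}$ and
$$\|Kz\|_\infty\le q^{-1/2}\Lambda,\qquad\|K\Xi Kz\|_\infty\le q^{-3/4},\qquad\sup_{e\in S,\ 0\le\kappa\le\kappa_0}\|KM_{e,\kappa}z-F(\kappa)e\|_\infty\le q^{-1/4}. \tag{4.4}$$
For the middle bound, write a coordinate as $q^{-2}\sum\Xi_jz_{j'}$. The diagonal terms give $O(1/q)$. Burkholder's inequality, applied twice, bounds each fixed $L^p$ norm of the two triangular sums by $O(1/q)$. The other bounds follow from Hoeffding's inequality, with a net in $(e,\kappa)$. In each case the union bound has only polynomially many terms in $q$. We work on this event.

Put $\|f\|_*=\max_i(K|f|)_i$ and $\mathcal Lf=(P_{z_i}(Kf)_i)_i$. If $\dot f=\mathcal Lf$, then $K\dot f=cK(Kf)+K\Xi Kf$. So $a_1=\|Kf\|_\infty$ and $a_2=\|f\|_*$ satisfy
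$$\dot a_1\le ca_1+Cq^{-1/4}a_2,\qquad\dot a_2\le a_1\le a_2.$$
Thus $a_1+q^{-1/8}a_2$ grows at rate at most $c+Cq^{-1/8}$. Integrating $\dot a_2\le a_1$ gives $\|e^{s\mathcal L}f\|_*\le Ce^{cs}\|f\|_*$ for $s=O(\Lambda)$.

Suppose that $\dot y_i^*=P_{y_i^*}H_i$ on $[s',s'']$, with $\int(\|y^*-z\|_\infty+\|H\|_\infty)\,ds\le C$. For any solution $y$, the difference $f=y-y^*$ satisfies
$$\|\dot f-\mathcal Lf\|_*\le C\big(\|y^*-z\|_\infty+\|H\|_\infty+\|f\|_*\big)\|f\|_*+C\|Ky^*-H\|_\infty.$$
Put
$$\mathcal E=e^{c(s''-s')}\|f(s')\|_*+\int_{s'}^{s''}e^{c(s''-s)}\|Ky^*-H\|_\infty\,ds.$$
Apply Duhamel's formula and Gronwall's inequality to $e^{c(s''-s)}\|f(s)\|_*$, as long as this quantity is at most $1$. For small $\mathcal E$ we obtain
$$\|f(s)\|_*\le C\mathcal Ee^{-c(s''-s)}\qquad(s'\le s\le s''). \tag{4.5}$$

*Step 2: the linear period.* Put $\eta=\Lambda^{-D-2}$, $\tau=c^{-1}\log(1/\eta)$ and $\bar s=s_k-\tau$. On $[0,\bar s]$ take $H=g$ and $y^*(0)=z$. We have
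$$\|g(s)\|_\infty\le\beta(s):=q^{-1/2}\Lambda e^{cs},\qquad\beta(\bar s)\asymp\Lambda^{1+D/4}\eta,$$
and $y^*=z+P_z\int_0^sg+O(\beta^2)$. Since $g=Kz+cK\int_0^sg$, the bounds of Step 1 give
$$Ky^*-g=K\Xi\int_0^sg+O(\beta^2)=O(q^{-1/4}\beta+\beta^2).$$
Hence $\mathcal E=o(\eta)$. By (4.5), $\int_0^{\bar s}\|Ky\|_\infty\,ds\to0$, so $\|y(\bar s)-z\|_\infty\to0$. Also
$$\|y(\bar s)-z-c^{-1}P_z(e^{c\bar sK}-1)z\|_*=o(\eta).$$

Let $W=\{i:|i|_\infty\le k\tau^2\}$. For $i\in W$, the random vector $((e^{c\bar sK}-1)z)_i-\eta A_k$ has Fourier multiplier
$$e^{\mathrm i\theta\cdot i}(e^{c\bar s\hat K}-1)-\hat Ke^{c\bar s\hat K}e^{-c\tau(1-\hat K)}.$$
For $|\theta|\le1/k$ its modulus is at most $1+C\tau^2k|\theta|e^{c\bar s\hat K}$. Elsewhere it is at most $C\bar s|\hat K|e^{c(1-\gamma)\bar s}$, for some constant $\gamma>0$. The vector therefore has mean square at most $C\eta^2\tau^4/\Lambda$. Since $|W|/q=O(\tau^{2D})$ and $\tau=O(\log\Lambda)$, summation over $W$ shows that, in probability,
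$$\|1_W\,(y(\bar s)-z-c^{-1}\eta P_zA_k)\|_*=o(\eta). \tag{4.6}$$

*Step 3: the nonlinear period.* At an arbitrarily small cost in probability, we may assume that $|\log|A_k||$ is bounded. Put $e=A_k/|A_k|$ and $\kappa_k(s)=\kappa(s-s_k+c^{-1}\log|A_k|)$. On $[\bar s,s_k+b]$ take
$$y_i^*=M_{e,\kappa_k(s)}z_i,\qquad H_i=F(\kappa_k(s))e.$$
Then $y^*(\bar s)=z+c^{-1}\eta P_zA_k+O(\eta^2)$.

Replace $y(\bar s)$ by $y^*(\bar s)$ outside $W$. By (4.3), this changes $y_i(s_k+b)$ by $o(1)$ for each fixed $i$. For the modified solution, (4.4) and (4.6) give $\mathcal E\to0$. By (4.5), $\int\|Ky-H\|_\infty\,ds\to0$. Since $\int\|H\|_\infty\,ds$ is bounded, Gronwall's inequality at the single node $i$ gives $y_i(s_k+b)-y_i^*(s_k+b)\to0$. □

*Proof of Theorem 4.1.* We first consider the flow with $\mathcal N_1$ on $\mathbb Z^D$, started from $(M_{e,\kappa}z_i)$.

The stereographic projection $\zeta(y)=P_ey/(1+\langle e,y\rangle)$ satisfies $\zeta(M_{e,\kappa}z)=\exp(-\kappa)\zeta(z)$ and $|y-e|\le2|\zeta(y)|$. The vectors $\zeta_i=\zeta(z_i)\in e^\perp$ are independent, symmetric and have a density. Since $d\ge2$, they have finite moments of every order below $2$.

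Put $f_i=\frac12\exp(\kappa)(y_i-e)$ and $(\Delta f)_i=\sum_{j\in\mathcal N_1(i)}(f_j-f_i)$. Then $\dot f_i=P_{y_i}(\Delta f)_i$. As $\kappa\to\infty$, we have $f_i(0)\to\zeta_i$ in $L^1$ and $y_i(\sigma)\to e$ in probability. Gronwall's inequality and dominated convergence give
$$f_i(\sigma)\to(e^{\sigma\Delta}\zeta)_i\quad\text{in }L^1. \tag{4.7}$$

Form $\delta_v$ and $B$ at the origin for the field $e^{\sigma\Delta}\zeta$, and put $\nu=\sigma^{-1/2-D/4}$. For a unit vector $\xi$ write
$$B\xi=\sum_ja_j\zeta_j,\qquad\delta_v-Bv=\sum_ja_j'\zeta_j.$$
The multiplier of $-\Delta$ is comparable to $|\theta|^2$. Hence, as $\sigma\to\infty$ and uniformly in $\xi$,
$$\|a\|_2\asymp\nu,\qquad\|a\|_\infty\le C\sigma^{-1/4}\nu,\qquad\|a'\|_2\le C\sigma^{-1/2}\nu,\qquad\|a\|_1+\|a'\|_1\le C.$$
By symmetry, $\mathbb E|\sum a_j\zeta_j|^p\le C_p\|a\|_p^p$ for $1<p<2$, and likewise for $a'$. Take $p$ close to $2$ and interpolate between $\ell^1$ and $\ell^2$. With probability tending to one,
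$$\|B\|\le\sigma^{1/(8D)}\nu,\qquad|\delta_v-Bv|\le\sigma^{-1/4}\nu. \tag{4.8}$$

Esseen's inequality [6] states that a random vector $X$ in $\mathbb R^d$ satisfies
$$\mathbb P(|X|\le\varrho)\le C\varrho^d\int_{|\theta|\le1/\varrho}|\mathbb Ee^{\mathrm i\langle\theta,X\rangle}|\,d\theta.$$
The characteristic function of $\zeta_0$ has modulus at most $e^{-\gamma|\theta|^2}$ for $|\theta|\le1$, with some $\gamma>0$. Therefore
$$\mathbb P\big(|B\xi|\le2\sigma^{-1/8}\nu\big)\le C\sigma^{-d/8}. \tag{4.9}$$
With $\xi=v/|v|$, (4.8) and (4.9) give $\delta_{\pm v}=\pm Bv+o(|Bv|)$ in probability. This is the angle condition in (4.1).

If $D\le d$, apply (4.9) on a net of unit vectors of mesh $\sigma^{-1/8-1/(8D)}$. Such a net needs only $o(\sigma^{d/8})$ points. By (4.8), $\min_{|\xi|=1}|B\xi|\ge\sigma^{-1/8}\nu$ with probability tending to one, which gives (4.2).

We now choose the parameters. The conditions (4.1) and (4.2) are open. Apart from $|\delta_v|<\varepsilon$, they are invariant under translation and dilation of the values. First choose the duration $\sigma$ of the second stage large. By (4.7), the origin is then $\varepsilon$-ordered with probability greater than $1-\varepsilon^2/4$ for all large $\kappa$. Next choose $b$, and then $k$, large in Lemma 4.2. Put $\sigma'=(s_k+b)/q$ and $\sigma''=\sigma'+\sigma$.

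By (4.3), the flow is continuous in the product topology. So for the two-stage flow on $\mathbb Z^D$, the origin is $\varepsilon$-ordered at time $\sigma''$ with probability greater than $1-\varepsilon^2/2$.

Theorem 3.1, (4.3) and openness now show that, along every sequence satisfying (1.3), the expected fraction of nodes that are not $\varepsilon$-ordered has upper limit at most $\varepsilon^2/2$. Hence this expectation is at most $\varepsilon^2$ when $\alpha_0$ is small enough. Markov's inequality completes the proof. □

## 5. Straightening of a string with nearest neighbors alone

Finally, take $D=1$ and use $\mathcal N_1$ throughout, as in [11]. Let $\ell_i$ be the distance between $m(i)$ and $m(i+1)$, and let $\pi-\theta_i$ be the angle of the spherical polygon at $m(i)$. Give an interior node the weight $\varpi_i=\sin\ell_{i-1}+\sin\ell_i$.

**Theorem 5.1.** *Consider the string with $\mathcal N_1$ under (i)–(iv) and (1.3). There is a constant $C$, depending only on $n$, such that for every $\sigma_*\ge2$,*
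$$\limsup\ \frac{\sum_{t<t_*}\mathbb E\sum_i\big[\varpi_i(1-\cos\theta_i)\big](m_t)}{\sum_{t<t_*}\mathbb E\sum_i\varpi_i(m_t)}\le\frac C{\log\sigma_*}.$$

*Proof.* By Lemma 3.2, three consecutive values have a joint density under $\mu_\sigma$ that is bounded uniformly in $N$. The summands are bounded and almost everywhere continuous. By Theorem 3.1 and (4.3), the ratio therefore converges to the corresponding ratio of time integrals for the flow on $\mathbb Z$.

For this flow,
$$\dot\ell_i=-2\sin\ell_i+\sin\ell_{i-1}\cos\theta_i+\sin\ell_{i+1}\cos\theta_{i+1}.$$
Translation invariance gives $\frac d{d\sigma}\mathbb E\ell_0=-\mathbb E\,\varpi_0(1-\cos\theta_0)$. The integral in the numerator is thus at most $\mathbb E\ell_0(0)=\pi/2$.

Take $p=\lceil C'(1+\sigma)\rceil$ with a large constant $C'$. By (4.3), $y_0(\sigma)$ and $y_p(\sigma)$ are uniformly close to two independent uniform points. The sine of the angle is a metric on the lines through the origin, so $p\,\mathbb E\sin\ell_0\ge1/C$. The integral in the denominator is therefore at least $C^{-1}\log\sigma_*$. □

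Theorem 5.1 is weaker than Theorem 4.1. A node with $\theta_i=0$ satisfies (1.1) exactly when $\ell_{i-1}+\ell_i<\pi$, and we have not excluded that long links persist under $\mathcal N_1$ alone. Theorem 3.1 nevertheless shows that, under (1.3), the expected fraction of nodes satisfying (1.1) at learning time $\sigma$ converges to the probability of (1.1) for the flow (1.4) on $\mathbb Z$. For a given $n$, this fraction therefore depends in the limit on the learning rate, the size of the map and the number of updates only through $\alpha t/N$.
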